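\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\La}{\Lambda}
\newcommand{\lam}{\lambda}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cra}{cr}

\title{Closed Formulas for Structured Sparsity Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The structured sparsity penalties of Micchelli, Morales and Pontil are defined by a minimization over a convex set. For boxes, wedges and trees the minimum can be written with square roots. For other polyhedra, some of them equally simple, no formula is known.

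We determine all polyhedra for which a formula exists. The penalty is piecewise expressible by radicals if and only if certain matroids, read off from the faces, avoid four excluded minors. Square roots suffice if and only if these matroids are series-parallel. In all other cases we find the least degree of the equations which a formula must solve. The main step is to show that the Galois group of the optimality equations is the full symmetric group whenever the matroid is $3$-connected. The classification also applies to the proximity operator. It implies that higher order wedges require equations of exponential degree.
\end{abstract}

\section{Introduction}

Many regularizers for sparse regression are infima of quadratic functions. Micchelli, Morales and Pontil \cite{MMP} attach to every convex subset $\La$ of the positive orthant $\R^n_{++}$ the penalty
\begin{equation}\label{eq:omega}
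\Omega(\beta|\La)=\inf\Big\{\frac12\sum_{i=1}^n\Big(\frac{\beta_i^2}{\lam_i}+\lam_i\Big):\lam\in\La\Big\},
\end{equation}
where the shape of $\La$ expresses what is known about the magnitudes of the coefficients. They evaluate it explicitly when $\La$ is a box, the wedge $\lam_1\ge\dots\ge\lam_n$, or the cone of vectors ordered along a tree. They give no formula for their higher order wedges, and at the end of their Section 5 they point to the cone
\begin{equation}\label{eq:star}
\La_*=\{\lam\in\R^4_{++}:\lam_3\ge\lam_1+\lam_2,\ \lam_4\ge\lam_2+\lam_3\}
\end{equation}
as one for which an explicit computation may be impossible.

In this paper we ask: \emph{for which polyhedral sets does the penalty have a closed formula?} We allow the formula to distinguish any number of cases.

The answer is combinatorial. We attach matroids to the faces of $\La$ and cut them into $3$-connected parts. A part $M$ of rank $r$ contributes one equation of degree $2^{r-1}\cra(M)$, where $\cra$ is Crapo's beta invariant. We prove that the Galois group of this equation is always the full symmetric group. Consequently, a formula in radicals exists exactly when no part has more than four elements.

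Several sets from \cite{MMP} fail this test. For the cone \eqref{eq:star}, even the number $\Omega((1,1,1,1)|\La_*)$ cannot be written with radicals. For fixed $k\ge2$, the $k$-th wedge requires equations of degree exponential in $n$. The composite wedge has a penalty given by square roots, but in general its proximity operator has no formula in radicals.

Previous work has supplied formulas for particular sets. Order constraints reduce to isotonic regression \cite{BB}, and further examples appear in \cite{MPS,OB,YB}. More general constraints are handled iteratively in \cite{ABMP}. We know of no earlier necessary condition for a formula to exist. The use of Galois theory to exclude formulas in optimization goes back at least to Bajaj \cite{Bajaj}.

Closest to our analysis is the matroid discriminant of Matsubara-Heo and Telen \cite{MT}, which is parametrized by the homogeneous case of the map \eqref{eq:Phi} below. They found its degree for uniform matroids by tropical methods, and their conjecture for general matroids was proved in \cite{BoB,BKW}. Thus our degree count is essentially known for cones. The degree alone does not decide solvability, as $\|\beta\|_1^2$ has degree $2^{n-1}$ over the field generated by the $\beta_i^2$. Our contribution is the Galois group, for cones and for general polyhedra, and the classification which follows. We use the familiar strategy of finding a transposition in the monodromy \cite{Esterov,Harris}. Our Lemma \ref{lem:irr} is a relative of an irreducibility theorem for $3$-connected matroids due to Denham, Schulze and Walther \cite{DSW}. Galois actions on critical points of logarithmic potentials are considered in \cite{AK,Lutz}.

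Section \ref{sec:main} states the classification. Section \ref{sec:eq} turns the optimality conditions into a polynomial map, and Section \ref{sec:galois} computes its Galois group in the $3$-connected case. Section \ref{sec:dec} completes the proof. Sections \ref{sec:cones} and \ref{sec:prox} treat particular cones and the proximity operator.

\section{Polyhedral penalties}\label{sec:main}

We begin with notation. We write $\N_n=\{1,\dots,n\}$, $\one$ for the vector of ones and $\one_F$ for the indicator of $F\subseteq\N_n$. Products, quotients and powers of vectors are taken componentwise. Orthogonality refers to the bilinear form $\ip{x}{x'}=\sum_ix_ix_i'$, also on $\C^n$. An affine subspace is \emph{indecomposable} if it is not a Cartesian product along a nontrivial partition of the coordinates. A \emph{generic} point is one outside a suitable proper algebraic subset. The Galois group of a finite extension means that of its normal closure.

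A \emph{polyhedral set} is a nonempty set $\La=\{\lam\in\R^n_{++}:A\lam\ge\gamma\}$. If $\beta$ has no zero component, the objective in \eqref{eq:omega} is strictly convex and has compact sublevel sets in $\La$. It therefore has a unique minimizer $\lam(\beta)$.

\begin{definition}
A function of $\beta\in\R^n$ has a \emph{formula of degree $k$} if, at a dense set of points, it is analytic and its germ lies in a field obtained from $\C(\beta)$ by finitely many adjunctions of radicals and of roots of polynomials of degree at most $k$. For $k=4$ this is a \emph{formula in radicals}. If only square roots are adjoined, it is a \emph{formula in square roots}.
\end{definition}

Our criterion uses some matroid theory, for which we refer to \cite{Oxley}. A finite family $E$ of vectors defines a matroid $M$ with rank function $r$. The \emph{connectivity} of a partition $(F,F')$ of $E$ is $r(F)+r(F')-r(E)$, the dimension of the intersection of the two spans. The matroid is \emph{connected} if all nontrivial partitions have positive connectivity. A partition of connectivity one with $|F|,|F'|\ge2$ is a \emph{$2$-separation}, and a connected matroid without one is \emph{$3$-connected}.

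If $M$ is connected and $g$ spans the intersection for a $2$-separation, then $M$ is the \emph{$2$-sum} of the smaller connected matroids on $F\cup\{g\}$ and $F'\cup\{g\}$. Repeated splitting ends with $3$-connected matroids, which we call the \emph{parts} of $M$. We need the following facts, in which $U_{r,m}$ is the uniform matroid of rank $r$ on $m$ elements.

\begin{enumerate}
\item[(M1)] Up to isomorphism, the parts with at least four elements do not depend on the choices made, every part is a minor of $M$, and every $3$-connected minor with at least four elements is a minor of a part.
\item[(M2)] Deleting or contracting one element of a $3$-connected matroid with at least four elements leaves a connected matroid.
\item[(M3)] The $3$-connected matroids with four or five elements are $U_{2,4}$, $U_{2,5}$ and $U_{3,5}$. Hence, by Tutte's wheels and whirls theorem, every $3$-connected matroid with at least five elements has as a minor one of
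\begin{equation}\label{eq:list}
U_{2,5},\qquad U_{3,5},\qquad M(K_4),\qquad\text{the whirl of rank three}.
\end{equation}
\item[(M4)] For connected $M$ with $|E|\ge2$, the integer $\cra(M)=(-1)^{r(E)}\sum_{F\subseteq E}(-1)^{|F|}r(F)$ is positive \cite{Crapo}. It equals one if and only if $M$ is \emph{series-parallel}, that is, all its parts have at most three elements \cite{Bry}. Also $\cra(U_{2,m})=\cra(U_{m-2,m})=m-2$.
\end{enumerate}
We set
$$\delta(M)=2^{r(E)-1}\cra(M).$$

\begin{definition}\label{def:factor}
For $\lam\in\La$, consider the affine space on which the constraints active at $\lam$ hold with equality, and write it as a product of indecomposable affine spaces. Every space $\A\subseteq\R^J$ which arises in this way is a \emph{factor} of $\La$. With $\sigma=\sum_{i\in J}\lam_i$, the matroid $M(\A)$ is formed by the following functions on $\A$:
\begin{enumerate}
\item[(i)] $\sigma$ and $\lam_i$, $i\in J$, if $0\in\A$ or $\sigma$ is constant on $\A$;
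\item[(ii)] $1$, $\theta-\sigma$ and $\lam_i$, $i\in J$, otherwise, where $\theta$ is any sufficiently large number.
\end{enumerate}
We let $\delta(\La)$ be the largest value of $\delta$ on a part of one of these matroids.
\end{definition}

We shall see that every $M(\A)$ is connected. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\La$ be a polyhedral set.
\begin{enumerate}
\item[(a)] For $k\ge4$, the penalty $\Omega(\cdot|\La)$ has a formula of degree $k$ if and only if $\delta(\La)\le k$.
\item[(b)] It has a formula in radicals if and only if no $M(\A)$ has a minor in the list \eqref{eq:list}.
\item[(c)] It has a formula in square roots if and only if every $M(\A)$ is series-parallel.
\end{enumerate}
The same statements hold for the minimizer $\lam(\beta)$.
\end{theorem}

\section{Optimality equations}\label{sec:eq}

Put $w=\beta^2$. A point $\lam$ is stationary for \eqref{eq:omega} on an affine space with direction $V$ if and only if $\mu=w/\lam^2$ lies in $\one+V^\perp$. We study a slightly more general situation, which is stable under $2$-sum decomposition.

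\begin{definition}
A \emph{system} is a pair of affine subspaces $\A=a+V$ and $\B=b+N$ of $\C^n$, defined over $\R$, such that $N=V^\perp$ and $0\notin\A$. It is \emph{homogeneous} if $0\in\B$, and then we take $b=0$. Its matroid $M$ is formed by the functions $1,\lam_1,\dots,\lam_n$ on $\A$ and, in the inhomogeneous case, the function $h=\theta-\ip b\lam$ with $\theta$ large. The system is \emph{connected} if it is homogeneous and $M$ is connected, or if it is inhomogeneous and $V$ is indecomposable.
\end{definition}

Since $0\notin\A$, the $\lam_i$ span all affine functions on $\A$, and $M$ has rank $\dim\A+1$. An inhomogeneous system has $n\ge2$.

\begin{lemma}\label{lem:sep}
The matroid of a connected inhomogeneous system is connected, and the elements $1$ and $h$ lie on the same side of each of its $2$-separations.
\end{lemma}

\begin{proof}
Take a nontrivial partition $(X,X')$ with $1\in X$. If all the $\lam_i$ lie on one side, that side spans everything and the connectivity is positive. Otherwise let $S$ be the span of the $\lam_i$ in $X'$. Since $V$ is indecomposable, $S\cap\operatorname{span}X$ contains a nonconstant function. Hence $M$ is connected.

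Suppose that the partition is a $2$-separation with $h\in X'$. Then both sides contain some $\lam_i$. As $X$ and $S$ together span everything, adjoining $h$ to $S$ enlarges the intersection unless $h\in S$. So $h\in S$ for all large $\theta$, whence $1\in S$. The intersection then has dimension at least two, a contradiction.
\end{proof}

Let $\A^\circ$ be the set of points of $\A$ without zero components. The object of our study is the map
\begin{equation}\label{eq:Phi}
\Phi:\A^\circ\times\B\to\C^n,\qquad w=\Phi(\lam,\mu)=\lam^2\mu.
\end{equation}
Its domain has dimension $n$. We call the function field $K$ of the domain the \emph{field of the system}. With $c=\mu/\lam$, the kernel of the differential of $\Phi$ consists of the vectors $(v,-2cv)$ with $v$ in
$$\K(c)=\{v\in V:cv\in N\}.$$

\begin{proposition}\label{prop:deg}
For a connected system, $\Phi$ is generically finite of degree $\delta(M)$.
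\end{proposition}

\begin{proof}
We first count the solutions of $\lam\mu=w$ for $w\in\R^n_{++}$, following Varchenko \cite{Var}. The vectors $\operatorname{Im}\lam\in V$ and $\operatorname{Im}\mu=-w\operatorname{Im}\lam/|\lam|^2\in N$ are orthogonal, so all solutions are real. They are the critical points of $\sum_iw_i\log|\lam_i|-\ip b\lam$ on the real points of $\A^\circ$.

This function is strictly concave on each region cut out by the hyperplanes $\lam_i=0$. It has a critical point there if and only if $\ip b\cdot$ is positive on all nonzero recession directions of the region. If $b=0$, these are the bounded regions. Otherwise, intersecting with $\{h>0\}$ puts them in bijection with the bounded regions of the arrangement enlarged by $h=0$. In both cases their number is $\cra(M)>0$, by Zaslavsky's theorem \cite{Zas}. At these solutions $c>0$, and so $\K(c)=0$. Thus $(\lam,\mu)\mapsto\lam^p\mu$ is generically finite for $p=1,2$, and has degree $\cra(M)$ for $p=1$.

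By the push-forward formula of Sturmfels and Tevelev \cite[Theorem 1.1]{ST}, the degree of this monomial map is
$$\sum m_Cm_{C'}\,[\mathbb Z^n:pL_C+L_{C'}].$$
Here $C$ and $C'$ are maximal cones of the tropicalizations of $\A$ and $\B$, with multiplicities $m_C,m_{C'}$ and lattices $L_C,L_{C'}$. The sum is over the pairs for which $pC+C'$ contains a fixed generic vector. These pairs do not depend on $p$, and each index is proportional to $p^{\dim\A}$. The result follows.
\end{proof}

We now attach a system to each factor $\A$ of $\La$. If $0\notin\A$, we complexify $\A$ and take $b=\one$, or $b=0$ if $\sigma$ is constant on $\A$. If $0\in\A$, we take the homogeneous system on $\A\cap\{\sigma=1\}$. In each case the matroid is $M(\A)$.

These systems are connected. In the inhomogeneous case this holds by definition. In the homogeneous case, for nonempty $F\subseteq J$, the function $\sum_{i\in F}\lam_i$ lies in the span of $F$ and in that of the remaining elements. It is nonzero because $\A$ contains a positive point.

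\begin{proposition}\label{prop:red}
Let $I$ be the set of constraints active at some point of $\La$. The vectors $\beta$ for which $\lam(\beta)$ has active set $I$ form a region with nonempty interior. On a dense open subset of this interior $\Omega$ and $\lam$ are analytic, and their germs satisfy $\C(\beta,\Omega)=\C(\beta,\lam)$. This field is obtained by adjoining square roots to a compositum of copies, over $\C(w_i:i\in J)$, of the fields of the factors $\A\subseteq\R^J$ determined by $I$.
\end{proposition}

\begin{proof}
Consider the pairs $(\lam,\mu)$ where $\lam\in\La$ has active set $I$ and $\mu=\one-A_I^\top\alpha>0$ with $\alpha\ge0$. They form a semialgebraic set of dimension $n$. By the Karush--Kuhn--Tucker conditions, $\lam=\lam(\beta)$ for $\beta=\lam\sqrt\mu$. So the map $(\lam,\mu)\mapsto\beta$ is injective, and its image has nonempty interior.

The functions $\Omega$ and $\lam$ are semialgebraic, hence analytic on a dense open set. There stationarity gives $\partial\Omega/\partial\beta_i=\beta_i/\lam_i$. An algebraic extension of $\C(\beta)$ is closed under differentiation, so $\C(\beta,\Omega)=\C(\beta,\lam)$.

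The stationarity conditions split over the factors. On a factor with $0\notin\A$, the pair $(\lam,w/\lam^2)$ is a local inverse of $\Phi$. On a factor with $0\in\A$, so is $(\lam/\sigma,\sigma^2w/\lam^2)$, and the inner product of these two vectors is $\sigma^2$. Since the domain of $\Phi$ is irreducible, any local inverse generates a copy of $K$. It remains to adjoin the $\beta_i$ and, for the factors with $0\in\A$, the sums $\sigma$. All of these are square roots.
\end{proof}

\section{Galois group}\label{sec:galois}

In this section the system is connected, and $M$ is $3$-connected with at least four elements. Then $V$ is indecomposable, and in the homogeneous case so is $V^+=V+\C a$. For a homogeneous system both claims follow from (M2), because the coordinate functions on $V$ and $V^+$ represent the contraction and the deletion of the constant function.

The Galois group of $K/\C(w)$ is the monodromy group of $\Phi$ \cite{Harris}, so we examine the critical points of $\Phi$. If $c=\mu/\lam$, $v\in\K(c)$ and $q=cv$, then $\ip bv=\ip\mu v=\ip\lam q=\ip aq$. Thus $(v,q)$ belongs to the linear space
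$$Z=\{(v,q)\in V\times N:\ip bv=\ip aq\},$$
which has dimension $n-1$. The next lemma reverses this construction. Its proof is in the appendix.

\begin{lemma}\label{lem:gen}
Let $(v,q)\in Z$ be generic. Then $v$ and $q$ have no zero components, and for $c=q/v$ we have $\K(c)=\C v$. The set $\{\lam\in\A:c\lam\in\B\}$ is a line with direction $v$. On this line $\ip\lam q=\ip aq\ne0$ in the inhomogeneous case, and $\ip\lam{c\lam}\neq0$ in the homogeneous case.
\end{lemma}

Let $\tilde R$ be the set of triples $(v,q,\lam)$ as in the lemma, with $\lam\in\A^\circ$. It is an open subset of an affine line bundle over a dense open subset of $Z$. Let $R$ be the closure in $\A^\circ\times\B$ of the set of corresponding points $(\lam,c\lam)$. Then $R$ is irreducible and consists of critical points of $\Phi$.

\begin{lemma}\label{lem:irr}
The critical locus of $\Phi$ equals $R$.
\end{lemma}

\begin{proof}
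By Proposition \ref{prop:deg}, every irreducible component $R'$ of the critical locus has dimension $n-1$. At a generic point of $R'$, let $k=\dim\K(c)$ and let $F$ be the support of a generic $v\in\K(c)$. Two points with the same $c$ differ by $(x,cx)$ for some $x\in\K(c)$. So $c$ ranges over a variety of dimension at least $n-1-k$, and the pairs $(c,v)$ range over an irreducible variety of dimension at least $n-1$.

Let a superscript $F$ denote the subspace of vectors, or pairs of vectors, supported in $F$. The pair $(c,v)$ is determined by $(v,cv)\in Z^F$ and the components of $c$ outside $F$. Therefore
\begin{equation}\label{eq:ZF}
\dim Z^F\ge|F|-1.
\end{equation}

Suppose that $F\ne\N_n$. As $V$ is indecomposable, we have $|F|\ge2$ and $\dim V^F+\dim N^F\le|F|-1$. If some $(v,q)\in Z^F$ has $\ip bv\ne0$, then $(v,0)\notin Z$. So $Z^F$ is a proper subspace of $V^F\times N^F$, contrary to \eqref{eq:ZF}. Otherwise
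$$Z^F=\{v\in V^F:\ip bv=0\}\times\{q\in N^F:\ip aq=0\}.$$
If $E$ is the ground set of $M$, the two spaces on the right have dimensions $r(E)-r(E\setminus F)$ and $|F|-r(F)$. By \eqref{eq:ZF}, the partition $(F,E\setminus F)$ has connectivity at most one. This contradicts $3$-connectivity.

Hence $F=\N_n$ and the pairs $(v,cv)$ are dense in $Z$. It follows that $R'=R$.
\end{proof}

A \emph{fold} is a point near which a map has the form $(z_1^2,z_2,\dots,z_n)$ in suitable holomorphic coordinates. A point is a fold if the differential has a one dimensional kernel and the second derivative along the kernel lies outside the image of the differential.

\begin{lemma}\label{lem:fold}
A generic point of $R$ is a fold of $\Phi$. The closure $H$ of $\Phi(R)$ is a hypersurface with normal vector $\nu=v/\lam^2$, and $\Phi:R\to H$ is generically one to one.
\end{lemma}

\begin{proof}
The kernel of $d\Phi$ is spanned by $(v,-2q)$. Its image is $\nu^\perp$, because $\ip\nu{dw}=2\ip q{d\lam}+\ip v{d\mu}=0$. The coefficient of $s^2$ in $\Phi(\lam+sv,\mu-2sq)$ is $-3\lam vq$. So the point is a fold when $\sum_iv_i^2q_i/\lam_i\ne0$. Along the line of Lemma \ref{lem:gen} we have, for large $s$,
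$$\sum_i\frac{v_i^2q_i}{\lam_i+sv_i}=-\frac{\ip\lam q}{s^2}+\frac{\ip\lam{c\lam}}{s^3}+O(s^{-4}),$$
which is not identically zero. This proves the assertions on folds and on $\nu$.

Suppose that $\Phi:R\to H$ is not generically one to one. On a small open subset of $\tilde R$ there is then a holomorphic family of generic points $(\lam',\mu')\ne(\lam,\mu)$ of $R$ with the same image. The two normal vectors are proportional, so we may scale the second kernel vector to satisfy $v'/\lam'^2=v/\lam^2$. With $t=\lam'/\lam$ we obtain
$$\mu'=\mu/t^2,\qquad v'=t^2v\in V,\qquad q'=\mu'v'/\lam'=q/t\in N.$$
Since $V\perp N$, we have
\begin{align*}
0&=\ip{dv'}{q'}=\ip{dv}{tq}+2\ip{dt}{vq},\\
0&=\ip{v'}{dq'}=\ip{tv}{dq}-\ip{dt}{vq}.
\end{align*}
Eliminating $dt$ gives $\ip{dv}{tq}+2\ip{tv}{dq}=0$. Here $(dv,dq)$ ranges over all of $Z$, which is a hyperplane in $V\times N$. So there is a scalar $\kappa$ such that
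\begin{equation}\label{eq:kappa}
tv\in\kappa a+V,\qquad tq\in-2\kappa b+N.
\end{equation}

We claim that $\kappa=0$. In the inhomogeneous case, \eqref{eq:kappa} gives
$$\kappa\ip aq=\ip{tv}q=\ip v{tq}=-2\kappa\ip bv=-2\kappa\ip aq,$$
and $\ip aq\neq0$. In the homogeneous case, \eqref{eq:kappa} gives $tv-\kappa\lam\in\K(c)=\C v$. Since $\ip v{cv}=\ip v{c\lam}=0$, it follows that
$$0=\ip{v'}q=\ip{tv}{c\,tv}=\kappa^2\ip\lam{c\lam},$$
and $\ip\lam{c\lam}\ne0$. This proves the claim.

Now \eqref{eq:kappa} says that $tv\in\K(c)$, so $t$ is a multiple of $\one$. Both $\lam$ and $t\lam$ lie in $\A$, which does not contain the origin. Hence $t=\one$, a contradiction.
\end{proof}

The map $\Phi$ is not proper, so we must also account for solutions which leave its domain.

\begin{lemma}\label{lem:transp}
The monodromy of $\Phi$ around a generic point of $H$ is a transposition.
\end{lemma}

\begin{proof}
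Near such a point no $w_i$ vanishes. Each branch $(\lam,\mu)$ of $\Phi^{-1}$ is a Laurent series in a root $z$ of a local equation of $H$, with coefficients holomorphic on $H$. If $\lam_i$ has order $e_i$ in $z$, then $\mu_i$ has order $-2e_i$.

Suppose that some $e_i$ equals $e\ne0$, and let $F=\{i:e_i=e\}$. Let $\xi$ be the coefficient of $z^e$ in $\lam$, and $\eta$ that of $z^{-2e}$ in $\mu$. Since $e\neq0$, we have $\xi\in V$ and $\eta\in N$. For $i\notin F$, one of $\xi_i$ and $\eta_i$ vanishes identically. For $i\in F$ we have $w_i=\xi_i^2\eta_i$ on $H$. Therefore, on $H$,
$$\sum_{i\in F}\frac{dw_i}{\xi_i}=2\ip{d\xi}\eta+\ip\xi{d\eta}=0.$$
The normal vector $\nu$ has no zero components, so $F=\N_n$ and $1/\nu$ is proportional to $\xi$. Thus $\lam^2/v\in V$ for all $(v,q,\lam)\in\tilde R$. Replacing $\lam$ by $\lam+sv$ and taking the coefficient of $s$ gives $\lam\in V$, contrary to $0\notin\A$.

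Hence all orders are zero, and every branch has a limit in $\A^\circ\times\B$. By Lemmas \ref{lem:irr} and \ref{lem:fold}, the fiber over our point contains exactly one critical point, which is a fold. The two branches which meet there are exchanged, and the others are fixed.
\end{proof}

\begin{theorem}\label{thm:sym}
If the matroid $M$ of a connected system is $3$-connected, then the Galois group of $K/\C(w)$ is the symmetric group on $\delta(M)$ letters.
\end{theorem}

\begin{proof}
If $M$ has at most three elements, then $\delta(M)\le2$ and there is nothing to prove. Otherwise, let $G_0$ be the normal subgroup generated by the transpositions in the Galois group. A transitive group generated by transpositions is symmetric, so it suffices to show that $G_0$ has one orbit.

The orbits of $G_0$ form a block system, which corresponds to a field between $\C(w)$ and $K$. Let $\psi:Y\to\PP^n$ be the normalization of $\PP^n$ in this field. It is a finite map from an irreducible projective variety, and its degree is the number of orbits. By Lemma \ref{lem:transp}, $\psi$ is unramified over a generic point of $H$.

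Let $\bar\B=\{(\mu:s):\mu\in sb+N\}$ be the projective closure of $\B$, which has positive dimension. We extend $\Phi$ to the morphism
$$\bar\Phi:\A^\circ\times\bar\B\to\PP^n,\qquad(\lam,(\mu:s))\mapsto(\lam^2\mu:s).$$
Its critical locus is the hypersurface on which $\K(\mu/\lam)\ne0$. The homogeneous system $(\A,N)$ is connected by (M2), so Proposition \ref{prop:deg} shows that this hypersurface does not contain the divisor $s=0$. It is therefore the closure $\bar R$ of $R$.

The domain of $\bar\Phi$ is normal, so $\bar\Phi=\psi\circ\pi$ for a morphism $\pi$. Call a point $x$ of the domain \emph{good} if $\psi$ is a local isomorphism at $\pi(x)$. Generic points of $\bar R$ are good, since they lie over generic points of $H$. Points outside $\bar R$ are also good, because there $\pi\circ\bar\Phi^{-1}$ is a local section of $\psi$ and $Y$ is locally irreducible. So all points outside an algebraic set of codimension at least two are good. For generic $\lam$, we can therefore choose a projective line $\ell\subseteq\{\lam\}\times\bar\B$ consisting of good points.

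For fixed $\lam$ the map $\bar\Phi$ is linear and injective, so it takes $\ell$ isomorphically onto a line $\ell'$. The set $\pi(\ell)$ is closed in $\psi^{-1}(\ell')$. It is also open there, since $\psi$ is locally injective at its points. Now, the preimage of any line under a surjective morphism from an irreducible projective variety to $\PP^n$ is connected \cite[Theorem 3.3.3]{Laz}. Hence $\psi^{-1}(\ell')=\pi(\ell)$. A point of $\ell'$ thus has a single preimage, at which $\psi$ is unramified, and $\psi$ has degree one.
\end{proof}

\section{Decomposition}\label{sec:dec}

We now show that a $2$-separation corresponds to the substitution of one penalty into another. The simplest instance is the composition rule of \cite[Proposition 2.3]{MMP}.

\begin{proposition}\label{prop:tower}
For a connected system, $K/\C(w)$ is a tower with one step for each part $M'$ of $M$. This step has degree $\delta(M')$, and its Galois group is the full symmetric group.
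\end{proposition}

\begin{proof}
We use induction on the size of $M$. By Theorem \ref{thm:sym}, we may assume that there is a $2$-separation $(F,F')$. By Lemma \ref{lem:sep} we may take $F\subseteq\N_n$, and we set $G=\N_n\setminus F$. Let $g$ be a real linear form in $\lam_F$ which spans the intersection of the two spans. Let $U$ be the linear span of the projection of $\A$ to $\C^F$, and define
$$\A_1=\{x\in U:g(x)=1\},\qquad\A_2=\{(\lam_G,g(\lam_F)):\lam\in\A\}.$$
We denote the last coordinate on $\A_2$ by $\lam_*$.

The function $\ip{b_F}{\lam_F}$ lies in both spans, so it equals $b_*g$ for a scalar $b_*$. In particular $1$, $\lam_G$ and $g$ have the same span as $F'$. The dimensions of $\A_1$ and $\A_2$ are thus $r(F)-1$ and $r(F')-1$, which add up to $\dim\A$. Hence the substitution $\lam_F=\lam_*x$ defines a birational morphism $\A_1\times\A_2\to\A$. It shows that $0\notin\A_2$, and that $\A_2$ is indecomposable if $\A$ is.

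Take the homogeneous system on $\A_1$ and the system on $\A_2$ with vector $(b_G,b_*)$. The latter is homogeneous if and only if the original system is. Their matroids are the two summands of the $2$-sum, and both systems are connected. Let $K_1$ and $K_2$ be their fields.

The field $K$ is the function field of the variety of pairs $(w,\lam)$ in which $\lam$ is a critical point on $\A^\circ$ of
$$\sum_i\frac{w_i}{\lam_i}+\ip b\lam=\sum_{i\in G}\Big(\frac{w_i}{\lam_i}+b_i\lam_i\Big)+\frac1{\lam_*}\sum_{i\in F}\frac{w_i}{x_i}+b_*\lam_*.$$
A point is critical if and only if $x$ is critical for the first system with data $w_F$, and $(\lam_G,\lam_*)$ is critical for the second with data $(w_G,w_*)$, where $w_*=\sum_{i\in F}w_i/x_i$.

In the coordinates $(x,\mu)$ of the first system, $w_*=\ip x\mu=\ip{a_1}\mu$ for any fixed $a_1\in\A_1$. This is a nonzero linear function, so we can complete it to affine coordinates $(z,w_*)$. We obtain the tower
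$$\C(w_F,w_G)\subseteq K_1(w_G)=\C(z,w_*,w_G)\subseteq K_2(z)=K.$$
Its steps arise from $K_1/\C(w_F)$ and $K_2/\C(w_G,w_*)$ by adjoining independent variables. This changes neither degrees nor Galois groups, so the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The regions of Proposition \ref{prop:red} are semialgebraic and finite in number, so their interiors have dense union. If $\delta(\La)\le k$, Propositions \ref{prop:red} and \ref{prop:tower} give a formula of degree $k$.

For the converse, consider the finite groups whose composition factors are cyclic or of order at most $k!$. This class is closed under subgroups, quotients and extensions. If a formula of degree $k$ exists, then on every region the Galois group of $\C(\beta,\Omega)/\C(w)$ belongs to the class. By the same two propositions, so does the symmetric group on $\delta(M')$ letters, for every part $M'$. If $\delta(M')>k\ge4$, the alternating subgroup is simple, not cyclic, and of order greater than $k!$. This proves (a).

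By (M3) and (M4), a part with at most three elements has $\delta\le2$, and a part with four elements has $\delta=4$. A part with $m\ge5$ elements has $\delta=2(m-2)\ge6$ if its rank is two, and $\delta\ge8$ otherwise. So (b) follows from (a), (M1) and (M3). For (c) we repeat the proof of (a) with the class of $2$-groups. The last statement follows from $\C(\beta,\Omega)=\C(\beta,\lam)$.
\end{proof}

The proof also describes the formulas. The two matroids with three elements give the substitutions
$$w_*=\gamma_1w_1+\gamma_2w_2\qquad\text{and}\qquad w_*=(\sqrt{\gamma_1w_1}\pm\sqrt{\gamma_2w_2})^2,$$
with constants $\gamma_1,\gamma_2$. These are the algebraic forms of weighted $\ell_2$ and $\ell_1$ norms. The only further ingredient which a formula in radicals can need is the quartic equation of $U_{2,4}$.

\section{Cones and wedges}\label{sec:cones}

The factors of a box are points and lines in one coordinate. Those of a cone defined by constraints $\lam_i\ge\lam_j$ are lines $\R\one_J$. In both cases the matroids have rank one, which accounts for the square root formulas in \cite{MMP}.

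The cone \eqref{eq:star} has the factor $\{(x,y,x+y,x+2y)\}$, on which $\sigma=3x+4y$. Its matroid is $U_{2,5}$, so the penalty has no formula in radicals. The obstruction is already visible at a single point.

\begin{proposition}
The number $\Omega(\one|\La_*)$ is not expressible by radicals over $\mathbb Q$.
\end{proposition}

\begin{proof}
On this factor, write $\lam$ as a multiple of $(u-1,1,u,u+1)$. After minimizing over the multiple, the square of the objective is
$$f(u)=\Big(\sum_i\lam_i\Big)\Big(\sum_i\frac1{\lam_i}\Big)=3u+10+\frac4{u-1}+\frac1u-\frac2{u+1}.$$
The critical points of $f$ are the roots of
$$p(u)=3u^6-9u^4-12u^3+3u^2-1,$$
and there is a root $u_0\in(2,3)$. At the corresponding stationary point the multipliers of the two constraints are positive multiples of $\lam_2^{-2}-\lam_3^{-2}$ and $\lam_2^{-2}-\lam_1^{-2}$. Both are positive, so $\Omega(\one|\La_*)^2=f(u_0)$.

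The reversed polynomial is Eisenstein at $3$, so $p$ is irreducible. Modulo $5$,
$$2p\equiv(u+2)(u^5+3u^4+u^3+4u^2+3u+4).$$
Trial division by the five linear and ten irreducible quadratic monic polynomials shows that the quintic is irreducible. Hence the Galois group of $p$ contains a $5$-cycle and is doubly transitive. It is therefore primitive, and it is not solvable because $6$ is not a prime power.

By primitivity, $f(u_0)$ is rational or generates $\mathbb Q(u_0)$. In the first case all six roots of $p$ would be double zeros of $f-f(u_0)$, a rational function of degree four. So the second case holds.
\end{proof}

For a cone, the matroids can be read from the constraint matrix. If a factor is the kernel of a matrix $A'$, the linear relations among $\sigma$ and the $\lam_i$ are spanned by $(-1,\one)$ and the rows of $(0,A')$. Hence \emph{the dual of $M(\A)$ is the matroid of affine dependence among the columns of $A'$ and the origin}. The list \eqref{eq:list} is closed under duality, so the test may be applied to these points.

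For example, consider one constraint $\sum_ia_i\lam_i\ge0$, with coefficients of both signs which take $s$ distinct nonzero values. The points lie on a line and occupy $s+1$ positions. So the matroid is series-parallel if $s=2$, and otherwise its only part with more than three elements is $U_{s-1,s+1}$. Thus square roots suffice if and only if $s=2$, and radicals suffice if and only if $s\le3$.

We next turn to the $k$-th wedge $W^k$ of \cite{MMP}, the cone of positive vectors whose differences of order $k$ are nonnegative.

\begin{corollary}\label{cor:wedge}
Let $n>k\ge2$. The penalty $\Omega(\cdot|W^k)$ has a formula in radicals if and only if $(k,n)$ is $(2,3)$ or $(4,5)$. Square roots suffice only in the first case. Moreover, if $m=\lfloor(n-1)/k\rfloor\ge2$, then $\delta(W^k)\ge2^{m+1}$.
\end{corollary}

\begin{proof}
The differences can be prescribed freely, and adding a constant to $\lam$ does not change them. So every set of constraints is an active set. In each choice made below the nonzero columns of the active rows form a connected matroid, and hence define one factor.

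The coefficients $\pm\binom kj$ of a single row take $k+1$ values for odd $k$, and $k/2+1$ values for even $k$. By the preceding example, this settles $n=k+1$ and excludes all $k\notin\{2,4\}$. If $k$ is even and $n\ge k+2$, two consecutive rows have the columns $(1,0)$, $(-k,1)$, $(1,-k)$ and $(0,1)$. Together with the origin these are five points, no three of them collinear. They form $U_{3,5}$.

For the last assertion, take the $m$ rows which begin at positions $1,k+1,\dots,(m-1)k+1$. Let $e_1,\dots,e_m$ be the standard basis and put $e_0=e_{m+1}=0$. Among the columns are
$$p_j=-ke_j\quad(1\le j\le m),\qquad s_j=e_j+(-1)^ke_{j+1}\quad(0\le j\le m).$$
We show that these points and the origin $o$ form a $3$-connected matroid.

Express the $s_j$ in the affine basis $o,p_1,\dots,p_m$. The bipartite graph of nonzero coefficients consists of the path $s_0p_1s_1\cdots p_ms_m$ and the edges from $o$ to every $s_j$. The connectivity of a partition is the sum of the ranks of the two blocks of coefficients which cross it. Suppose that it is at most one and that both sides have at least two elements. Then the crossing edges form a complete bipartite graph. Our graph is connected and has no cut vertex, so these edges meet at least two vertices on each side. They must therefore form a cycle $o\,s_{j-1}p_js_j$. But since $m\ge2$, a path which avoids this cycle's edges joins $o$ to $s_{j-1}$ or to $s_j$. This is a contradiction.

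This matroid has rank and corank $m+1$. By duality, (M1) and (M4), some part of $M(\A)$ has rank at least $m+1$ and $\cra\ge2$.
\end{proof}

\section{Proximity operator}\label{sec:prox}

For $\rho>0$, let $\hat\beta(y)$ be the minimizer of $\|\beta-y\|_2^2+2\rho\,\Omega(\beta|\La)$. This is the proximity operator of the penalty, and also the regularized estimator for an orthogonal design. By \cite[Corollary 6.1]{MMP},
$$\hat\beta_i(y)=y_i\,(1-\rho/\lam_i),$$
where $\lam$ is the minimizer which defines $\Omega(y|\bar\La+\rho\one)$ and $\bar\La$ is the closure of $\La$. The set $\bar\La+\rho\one$ is polyhedral, and $\C(y,\hat\beta)=\C(y,\lam)$. We conclude the following.

\begin{corollary}
The three criteria of Theorem \ref{thm:main}, applied to $\bar\La+\rho\one$, characterize the existence of a formula for $\hat\beta$.
\end{corollary}

The shift can turn a linear factor into an inhomogeneous one, so the answer may differ from that for the penalty. Consider the composite wedge of \cite[Section 8]{MMP}. The coordinates are divided into $m$ groups of size $s$, and the sums of $\lam$ over the groups are required to be nonincreasing. The penalty has a formula in square roots, by \cite[Proposition 2.3 and Theorem 4.1]{MMP}.

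\begin{corollary}
If $j=\min(m,s)\ge3$, then the proximity operator of the composite wedge has no formula of degree less than $2j$. In particular, it has no formula in radicals.
\end{corollary}

\begin{proof}
For $\ell\le j$, choose a set $J_\ell$ of $\ell$ coordinates in group $\ell$. Take a point of $\bar\La$ whose support is the union of these sets and whose first $j$ group sums are equal. After the shift, it gives the factor
$$\A=\Big\{\lam:\sum_{i\in J_\ell}\lam_i=t+\ell\rho\ \text{ for all }\ell\le j,\text{ for some }t\in\R\Big\},$$
which falls under case (ii) of Definition \ref{def:factor}. Each $J_\ell$ with $\ell\ge2$ is one side of a $2$-separation, with $g=t+\ell\rho$. Splitting these sets off leaves the functions $1$, $\theta-\sigma$ and $t+\ell\rho$, $\ell\le j$. They form $U_{2,j+2}$, for which $\delta=2j$.
\end{proof}

\section{Conclusion}

We have classified the polyhedral sets whose penalty, or proximity operator, has a closed formula. When no formula in radicals exists, $\delta(\La)$ is the least degree of the equations from which one can be built. These results concern exact expressions. They place no restriction on numerical evaluation, which is a second order cone program.

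Some related problems remain. Our criterion ranges over all faces of $\La$, and we do not know the complexity of checking it from the constraints. When a matroid has several parts, we have found the Galois group of each step of the tower, but not that of the whole extension. It would also be of interest to treat sets with curved boundary and designs which are not orthogonal.

\appendix
\section{Appendix}

We prove Lemma \ref{lem:gen} with the help of the following observation. For vectors $v,q$ and subspaces $U_1,W_1$ of $\C^n$, set
$$T(U_1,W_1)=\{\tau\in\C^n:\tau v\in U_1,\ \tau q\in W_1\}.$$

\begin{lemma}\label{lem:T}
Let $U,W,U_1,W_1$ be subspaces of $\C^n$, and let $(v,q)\in U\times W$ be generic. If $\tau\in T(U_1,W_1)$ and $\tau'\in T(W_1^\perp,U_1^\perp)$, then $\tau\tau'\in T(W^\perp,U^\perp)$.
\end{lemma}

\begin{proof}
Near a generic point the dimension of $T(U_1,W_1)$ is constant, so $\tau$ extends to a holomorphic family of its elements. Differentiating in a direction $(\dot v,\dot q)\in U\times W$ gives $\dot\tau v+\tau\dot v\in U_1$ and $\dot\tau q+\tau\dot q\in W_1$. We pair the first vector with $\tau'q$, pair the second with $\tau'v$, and subtract. The result is $\ip{\tau\tau'q}{\dot v}=\ip{\tau\tau'v}{\dot q}$. Since $\dot v$ and $\dot q$ vary independently, both sides vanish.
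\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gen}]
In the homogeneous case put $W=(V^+)^\perp$, so that $Z=V\times W$. In the inhomogeneous case put $W=N$. There a generic point of $Z$ is obtained from a generic point of $V\times W$ by rescaling $q$, which does not affect the spaces $T$. In both cases $V$ and $W^\perp$ are indecomposable and $n\ge2$, so $v$ and $q$ have no zero components.

Let $T_*=T(W^\perp,N)$, which contains $\one$. We claim that
\begin{equation}\label{eq:stab}
\tau T_*\subseteq T_*\quad\text{implies}\quad\tau\in\C\one.
\end{equation}
Otherwise $T_*$ contains all polynomials in a nonconstant vector $\tau$, and hence $\one_F$ for some nonempty proper subset $F$. Since $v$ is generic, this gives
$$V\subseteq\one_FV\oplus(\one-\one_F)V\subseteq W^\perp.$$
The outer spaces differ in dimension by at most one. So one of them is decomposable, a contradiction.

In the inhomogeneous case $T_*=T(V,N)$ is closed under multiplication, by Lemma \ref{lem:T}. Hence $T(V,N)=\C\one$.

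In the homogeneous case Lemma \ref{lem:T} gives $T(V,W)\,T_*\subseteq T_*$, so $T(V,W)=\C\one$. The space $T_*$ is the intersection of $V^+/v$ and $N/q$, whose dimensions add up to $n+1$. The orthogonal complement of their sum is $vW\cap qV=vq\,T(V,W)$, which has dimension one. Therefore $\dim T_*=2$.

Both $T(V,N)$ and $T(V^+,W)$ are contained in $T_*$. If one of them contained a nonconstant $\tau$, then $\one$ and $\tau$ would span $T_*$, and Lemma \ref{lem:T} would give $\tau^2\in T_*$. This contradicts \eqref{eq:stab}. So in the homogeneous case
\begin{equation}\label{eq:const}
T(V,N)=T(V^+,W)=\C\one.
\end{equation}

In both cases we have shown that $\K(c)=v\,T(V,N)=\C v$. This space is the kernel of the symmetric form $\ip{cx}{x'}$ on $V$. Hence the condition $c(a+x)\in b+N$ has a solution $x\in V$ if and only if $\ip v{ca-b}=0$, which is the equation of $Z$. The solutions form a line with direction $v$.

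In the inhomogeneous case $Z$ projects onto $N$ and $a\notin V$, so $\ip\lam q=\ip aq\ne0$. In the homogeneous case, suppose that $\ip\lam{c\lam}=0$. Then $c\lam$ is orthogonal to $V+\C\lam=V^+$, so $\lam/v\in T(V^+,W)$. By \eqref{eq:const} we get $\lam\in V$, contrary to $0\notin\A$.
\end{proof}

\end{document}
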